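\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem (Informal)}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Central Limit Theorems for Chained Optimal Matchings]{Central Limit Theorems for\\ Trajectories of Chained Optimal Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

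\begin{document}

\begin{abstract}
A basic way to reconstruct trajectories from unpaired snapshots of a population is to match consecutive samples by optimal transport and follow the matches. We determine the limiting finite-dimensional distributions of these trajectories. We consider exact quadratic matchings between $M+1$ independent samples of size $n$, drawn at equally spaced times from a smooth curve of positive densities on the flat torus of dimension $d\ge3$. As $n,M\to\infty$, there is a sharp transition at $M\asymp n^{2/d}$. Below it, the trajectories are consistent and obey a central limit theorem, at scale $\sqrt M\,n^{-1/d}$, around the composition of the population Brenier maps. At the transition, they converge to a diffusion whose coefficients are explicit up to one dimensional constant. Above it, positions at different times become independent. The proof rests on a uniqueness theorem for the law of the optimal stationary matching of two Poisson processes, and on a Poincar\'e inequality for points carried by a random matching.
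\end{abstract}
\maketitle

\section{Introduction}

When measuring an individual destroys it, the dynamics of a population must be recovered from independent samples taken at different times. Optimal transport can supply the missing correspondences between these samples. This idea was developed for single-cell data by Schiebinger et al.~\cite{Sch}, and it is one of the motivations for statistical inference on Brenier maps \cite{MBNW,BMW}. In this application one wants to know where an individual ends up. The answer is given by a long \emph{composition} of estimated maps, and its accuracy depends on how their errors accumulate.

We work on the flat torus $\bbT^d=\bbR^d/\mathbb Z^d$, and assume throughout that
\begin{equation}\label{eq:assm}
d\ge3,\qquad \rho\in\mathcal C^\infty([0,1]\times\bbT^d),\qquad\text{each $\rho_t$ is a positive probability density.}
\end{equation}
Let $v_t$ be the unique periodic gradient field with $\partial_t\rho_t+\dv(\rho_tv_t)=0$, and let $\Phi_t$ be its flow, with $\Phi_0=\mathrm{Id}$. This is the motion of least kinetic energy with marginals $\rho_t$. For $k=0,\dots,M$, we observe a set $\omega_k$ of $n$ i.i.d.\ points with density $\rho_{k/M}$, independently over $k$. We match $\omega_k$ to $\omega_{k+1}$ by the almost surely unique bijection which minimizes the sum of squared distances. Following the $i$-th initial observation through these bijections gives a trajectory $\widehat X^i$, where $\widehat X^i_t$ denotes the position reached in snapshot $\lfloor Mt\rfloor$.

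Existing limit theory concerns a single map. Manole, Balakrishnan, Niles-Weed and Wasserman \cite{MBNW} proved a pointwise central limit theorem for the Brenier map onto a kernel density estimator on $\bbT^d$, $d\ge3$. They linearize the Monge--Amp\`ere equation, which requires a bandwidth much larger than the spacing $n^{-1/d}$ of the data. Without smoothing, Gaussian limits are known for potentials and integral functionals in low dimension \cite{GMS,Kono}, and for spatial averages of the displacement \cite{GH}. In each of these results the fluctuations are asymptotically linear in the empirical measure. For many snapshots, Lavenant et al.~\cite{Lav} observed numerically that chaining transport plans performs poorly on small samples, and proposed a regularized estimator. Minimax estimation of velocities from snapshots is studied in \cite{LCW,Vel}. We know of no earlier limit law, or sharp condition for consistency, for a growing number of chained matchings.

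\begin{informal}
Assume \eqref{eq:assm}, let $n,M\to\infty$, and put $\theta_n=Mn^{-2/d}$. There is a constant $\sigma_d>0$, depending only on $d$, such that the following hold in the sense of finite-dimensional distributions. If $\theta_n\to0$, then $\widehat X^i$ follows the flow $\Phi$, and its sampling error is asymptotically Gaussian at scale $\sqrt{\theta_n}$. If $\theta_n\to\theta\in(0,\infty)$, then $\widehat X^i$ converges to the diffusion with generator
\[
f\longmapsto v_t\cdot\nabla f+\frac{\theta\sigma_d^2}{2\rho_t}\dv\big(\rho_t^{1-2/d}\nabla f\big).
\]
If $\theta_n\to\infty$, then the positions of $\widehat X^i$ at distinct times become independent.
\end{informal}

Thus too many snapshots destroy the estimator. The accumulation of error is a nonlinear effect. Linearization predicts that the error of step $k$ is the gradient of the solution to an elliptic equation, whose right-hand side is the sampling noise of $\omega_{k+1}$ minus that of $\omega_k$. Such errors would telescope. Each matching also rearranges points at the scale $n^{-1/d}$, and we show that these rearrangements add up like the steps of a random walk.

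Let us describe the proof. A snapshot together with a tagged point evolves as a Markov chain, which we homogenize using an approximate corrector, following Kipnis and Varadhan \cite{KV}. Three inputs are needed. First, the displacement has moments of every order at scale $n^{-1/d}$. Our argument for this is in the spirit of the large-scale regularity theory of \cite{GHO} and the real-variable method of \cite{CP}. Second, the transition law of the chain depends asymptotically only on the points near the tagged one. Here we use the fact that, once one sample is fixed, the cyclically monotone lists of partners form a convex set. The displacement midpoint of two candidate laws is therefore again a matching to a Poisson process, and it is cheaper unless the two laws agree. Displacement convexity was used to prove uniqueness for a different point process in \cite{EHL}. Third, the chain satisfies a Poincar\'e inequality uniformly in $n$. We prove it by bounding the rate at which the optimal assignment changes as one point moves.

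\subsection{Outline}
Section~\ref{sec:main} states the results. Sections~\ref{sec:moments}--\ref{sec:poincare} establish the three inputs above, and Section~\ref{sec:proofs} combines them. Section~\ref{sec:discussion} discusses what remains open. An averaging lemma is proved in Appendix~\ref{app}.

\subsection{Notation}
Set $\eps=n^{-1/d}$ and $\tau=1/M$, so that $\theta_n=\eps^2/\tau$. We always assume that $M=M_n\to\infty$, and estimates are asserted for all large $n$. Constants $C,c$ may depend on $d$, $\rho$, fixed exponents and the number of tagged points, but not on $n$, $M$ or the snapshot index. Objects on $\bbT^d$ are identified with their periodic lifts, and the difference of two points of $\bbT^d$ is a shortest representative. We write $\|\cdot\|_r$ for the $L^r$ norm of a function or random variable. The symbol $\kappa_h$ denotes a smooth radial mollifier supported in $B(0,h)$, and $\mathsf M$ is the Hardy--Littlewood maximal operator. Poisson processes have unit intensity, and spaces of configurations carry the vague topology.

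\subsection{Background}
We use the following standard results.
\begin{enumerate}
\item[(B1)] Given two probability measures on $\bbT^d$, there is a convex $\varphi$, with $\varphi-|\cdot|^2/2$ periodic, whose subdifferential contains the lifted support of every optimal plan \cite{CE}.
\item[(B2)] If $\varphi:\bbR^d\to\bbR$ is convex and $|\partial\varphi(E)|=|E|$ for all Borel sets $E$, then $\varphi$ is a quadratic polynomial. This is the J\"orgens--Calabi--Pogorelov theorem; see \cite{CL,Fig}.
\item[(B3)] If $(Y,\widetilde Y)$ is a quadratic optimal coupling of two compactly supported densities on $\bbR^N$, both bounded by $A$, then $(Y+\widetilde Y)/2$ has a density bounded by $A$ \cite{McC}.
\item[(B4)] Let $a$ be a smooth, uniformly elliptic matrix field on a torus. If $\dv(a\nabla\zeta)=\dv F$, then $\|\nabla\zeta\|_{W^{j,r}}\le C\|F\|_{W^{j,r}}$ for $j\ge0$ and $1<r<\infty$. The constant depends on $a$ only through its ellipticity and finitely many derivatives.
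\item[(B5)] For a Poisson process $\omega$ and $F\ge0$, Mecke's formula \cite{LP} states that
$\bbE\sum_{\mathbf y}F(\mathbf y,\omega\setminus\mathbf y)=\int\bbE F(\mathbf y,\omega)\,d\mathbf y$, where the sum is over $N$-tuples of distinct points of $\omega$.
\end{enumerate}

Let $T_k$ be the Brenier map from $\rho_{k\tau}$ to $\rho_{(k+1)\tau}$, and put $\Phi^M_t=T_{\lfloor Mt\rfloor-1}\circ\dots\circ T_0$. For every $j$,
\begin{equation}\label{eq:pop}
\|T_k-\mathrm{Id}-\tau v_{k\tau}\|_{\mathcal C^j}\le C_j\tau^2,\qquad \|\Phi_t^M-\Phi_t\|_{\mathcal C^j}\le C_j\tau .
\end{equation}
For $j=1$, the first bound is a case of the linearization theorem of \cite{MBNW}. For general $j$, apply the implicit function theorem in H\"older spaces of mean-zero functions to the smooth map
\[
(t,t',u)\longmapsto\rho_{t'}(\mathrm{Id}+\nabla u)\det(I+\nabla^2u)-\rho_t .
\]
Its derivative in $u$ at $(t,t,0)$ is the invertible operator $\dv(\rho_t\nabla\,\cdot)$. The second bound is the usual error estimate for an Euler scheme.

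\section{Main Results}\label{sec:main}

\subsection{The Optimal Poisson Matching}
Consider point processes $\Gamma$ of pairs $(x,y)\in\bbR^d\times\bbR^d$ whose law is invariant under $(x,y)\mapsto(x+z,y+z)$, and whose two projections $\omega,\omega'$, counted with multiplicity, are independent Poisson processes. The view from a pair $(x,y)$ is
\[
V=(\eta,D,\eta')=\big((\omega\setminus\{x\})-x,\ \ y-x,\ \ (\omega'\setminus\{y\})-y\big).
\]
Its Palm expectation is $\bbE^0F(V)=\bbE\sum_{(x,y)\in\Gamma,\,x\in[0,1]^d}F(V)$. Let $\cM$ be the class of such $\Gamma$ for which $|D|$ has finite moments of all orders. Define
\[
e(\Gamma)=\bbE^0|D|^2,\qquad e_d=\inf_{\Gamma\in\cM}e(\Gamma).
\]
We call $\Gamma\in\cM$ \emph{optimal} if it is almost surely cyclically monotone and $e(\Gamma)=e_d$.

\begin{theorem}\label{thm:unique}
Let $d\ge3$. An optimal $\Gamma\in\cM$ exists, and its law is unique.
\end{theorem}

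Huesmann and Sturm \cite{HS} proved existence and uniqueness of the optimal coupling between Lebesgue measure and a Poisson process. Their uniqueness argument uses the absolute continuity of one marginal. Cost-minimizing matchings of two Poisson processes are studied in \cite{HJW}.

From now on $V=(\eta,D,\eta')$ has the Palm law of the optimal matching, unless stated otherwise. By uniqueness, this law is invariant under the orthogonal group and under the swap $(\eta,D,\eta')\mapsto(\eta',-D,\eta)$. For a square-integrable $\bbR^d$-valued function $\chi$ of a Poisson process, write $J_\chi=D+\chi(\eta')-\chi(\eta)$. Define
\begin{equation}\label{eq:sigma}
\sigma_d^2=\frac1d\inf_\chi\bbE^0|J_\chi|^2 .
\end{equation}

\begin{lemma}\label{lem:sigma}
If $B_1$ is the unit ball of $\bbR^d$, then $|B_1|^{-2/d}/(d+2)\le\sigma_d^2\le e_d/d$.
\end{lemma}
\begin{proof}
For the upper bound take $\chi=0$. For the lower bound, enlarge the sum over matched pairs to a sum over all pairs. By (B5), the law of $(\eta,D,\eta')$ is at most the product of the Poisson law, Lebesgue measure, and the Poisson law. Hence $J_\chi$ has a density bounded by one. Among such densities, the centered ball of unit volume has the least second moment, namely $d|B_1|^{-2/d}/(d+2)$.
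\end{proof}

\subsection{Limit Laws for Trajectories}
Let $X_0\sim\rho_0$, and let $W$ be an independent standard Brownian motion in $\bbR^d$. The following is the main theorem of this paper.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assm}, and let $n,M\to\infty$. The following limits hold in the sense of finite-dimensional distributions.
\begin{enumerate}
\item[(i)] If $\theta_n\to0$, then
\[
\Big(\widehat X_0^1,\ \frac{n^{1/d}}{\sqrt M}\big(\widehat X^1_t-\Phi^M_t(\widehat X^1_0)\big)\Big)\overset{w}{\longrightarrow}(X_0,\Xi_t),
\]
where $\Xi$ is the conditionally Gaussian process
\[
\Xi_t=\sigma_d\,\nabla\Phi_t(X_0)\int_0^t\rho_r(\Phi_r(X_0))^{-1/d}\,\nabla\Phi_r(X_0)^{-1}\,dW_r .
\]
If also $Mn^{-2/(3d)}\to\infty$, then $\Phi_t^M$ may be replaced by $\Phi_t$.
\item[(ii)] If $\theta_n\to\theta\in(0,\infty)$, then $\widehat X^1$ converges to the solution, started at $X_0$, of
\[
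dX_t=\Big(v_t+\frac{\theta\sigma_d^2(d-2)}{2d}\rho_t^{-2/d}\nabla\log\rho_t\Big)(X_t)\,dt+\sqrt\theta\,\sigma_d\,\rho_t(X_t)^{-1/d}\,dW_t .
\]
\item[(iii)] If $\theta_n\to\infty$, then for $t_1<\dots<t_l$ the law of $(\widehat X^1_{t_1},\dots,\widehat X^1_{t_l})$ converges to $\rho_{t_1}\otimes\dots\otimes\rho_{t_l}$.
\end{enumerate}
In each case, and for each fixed $m$, the convergence holds jointly for $\widehat X^1,\dots,\widehat X^m$, and the $m$ limits are independent.
\end{theorem}

\subsection{The Threshold for Consistency}
\begin{corollary}\label{cor}
Assume \eqref{eq:assm}, let $n,M\to\infty$, and fix $t\in(0,1]$. Then
\[
\frac1n\sum_{i=1}^n\big|\widehat X^i_t-\Phi_t(\widehat X^i_0)\big|\longrightarrow0\ \text{ in probability}\qquad\Longleftrightarrow\qquad M=o(n^{2/d}).
\]
Moreover, in each case of Theorem~\ref{thm:main}, the empirical distribution over $i\le n$ of the stated quantities, at finitely many fixed times, converges weakly in probability to the stated limit law.
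\end{corollary}

At the threshold, the estimated coupling between two times therefore converges to a deterministic coupling which has the right marginals but is not the one induced by $\Phi$.

\section{Moment Bounds for the Displacement}\label{sec:moments}

\subsection{Two Consecutive Snapshots}
Until Section~\ref{sec:final} we consider one step $k=k_n$. The sequence $k_n$ is arbitrary, so all conclusions hold uniformly in $k$. Write $p=\rho_{k\tau}$, $q=\rho_{(k+1)\tau}$ and $T=T_k=\nabla\varphi_0$. Let $X_1,\dots,X_n$ be i.i.d.\ with density $p$. Let $Y_i$ be the partner of $X_i$ in an independent sample from $q$, lifted so as to be nearest to $X_i$. Put
\[
X_i'=T^{-1}(Y_i),\qquad\Delta_i=X_i'-X_i .
\]
By exchangeability, $X_1',\dots,X_n'$ are also i.i.d.\ with density $p$. The empirical measures $\mu$ of $(X_i)$ and $\mu'$ of $(X_i')$ are independent.

Let $\varphi$ be given by (B1), and let $\psi=\varphi-\varphi_0$, which is periodic. Let $\overline\Gamma$ be the set of $(x,y)$ such that $(x-X)\cdot(y-Y)\ge0$ for every lifted matched pair $(X,Y)$. It contains $\partial\varphi$.

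\begin{proposition}\label{prop:moments}
For every $r\ge2$, there is a random periodic $1$-Lipschitz function $R$, with $\eps\le R\le C$, such that
\[
|y-T(x)|\le R(x)\ \text{ for all }(x,y)\in\overline\Gamma,\qquad \bbE\int_{\bbT^d}R^r+\bbE|\Delta_1|^r\le C_r\eps^r .
\]
\end{proposition}

For $\eps\le h\le1/4$, let $H_h$ be the periodic gradient field with $\dv H_h=(\mu'-\mu)\star\kappa_h$. It is the convolution of $\mu'-\mu$ with a kernel bounded by $C(h+|x|)^{1-d}$. Since $d\ge3$, Bernstein's inequality gives
\begin{equation}\label{eq:H}
\sup_x\|H_h(x)\|_r\le C_rn^{-1/2}h^{1-d/2}=C_r\,\eps\,(h/\eps)^{1-d/2}.
\end{equation}

\subsection{A Scale at Which the Displacement Is Nearly Constant}
Let $A\ge10$ and $0<\delta\le A^{-2}$. Call a dyadic cube $Q$ of side $s_Q\le1$ \emph{bad} if $s_Q\le\eps$ or
\[
|\mu(Q)-p(Q)|+|\mu'(Q)-p(Q)|>\delta|Q|.
\]
Define $R=R_1\vee R_2$, where
\[
R_1(x)=\sup_{B}\Big[r_B\wedge\Big(A\fint_B|\nabla\psi|\Big)-\frac{\dist(x,B)}{100}\Big],\qquad
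R_2(x)=\sup_{Q\text{ bad}}\Big[\frac{s_Q}\delta-\delta\dist(x,Q)\Big],
\]
and $B$ ranges over balls, with radius $r_B$. The function $R$ is $\frac1{100}$-Lipschitz and $R\ge\eps$. The definitions give
\begin{equation}\label{eq:good}
\begin{gathered}
\fint_{B(x,t)}|\nabla\psi|\le R(x)/A\quad\text{for all }t>R(x),\\
\text{no cube of side larger than $2\delta R(x)$ within distance $R(x)/\delta$ of $x$ is bad.}
\end{gathered}
\end{equation}
A ball contributes positively to $R_1(x)$ only if it lies in $B(x,102r_B)$. A cube of side $s>\eps$ is bad with probability at most $4\exp(-c\delta^2ns^d)$, and it contributes positively to $R_2(x)$ only if it is within distance $s/\delta^2$ of $x$. Therefore
\begin{equation}\label{eq:Rbounds}
R_1\le CA\,\mathsf M|\nabla\psi|,\qquad\sup_x\|R_2(x)\|_r\le C_{r,\delta}\,\eps .
\end{equation}

\begin{lemma}\label{lem:const}
Given $A$, the following holds for all small enough $\delta$. If $\|\nabla T-I\|_\infty\le\delta$ and $R(x_0)\le\delta$, there is $a\in\bbR^d$ with $|a|\le R(x_0)/A$ such that
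\[
|y-T(x)-a|\le A^{-2}R(x_0)\quad\text{for all }(x,y)\in\overline\Gamma\text{ with }|x-x_0|\le4R(x_0).
\]
\end{lemma}
\begin{proof}
Take a sequence of counterexamples with $\delta\to0$. Move $x_0$ and $T(x_0)$ to the origin, divide lengths by $R(x_0)$, and divide masses by $p(x_0)R(x_0)^d$. The rescaled maps $T$ tend to the identity. By \eqref{eq:good}, both rescaled samples converge vaguely to Lebesgue measure, and the gradients of the rescaled convex potentials are bounded in $L^1_{\rm loc}$. Along a subsequence, the potentials, normalized to vanish at zero, converge locally uniformly to a convex $\varphi_\infty$ with
\begin{equation}\label{eq:growth}
\fint_{B(0,t)}|\nabla\varphi_\infty(x)-x|\,dx\le1/A\qquad(t>1).
\end{equation}
Thus $t^{-2}\varphi_\infty(t\,\cdot)\to|\cdot|^2/2$ as $t\to\infty$, and $\varphi_\infty$ is superlinear. It follows that matched pairs with one endpoint in a bounded set have their other endpoint in a bounded set, uniformly along the sequence.

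The matchings therefore converge, along a further subsequence, to a measure on $\partial\varphi_\infty$ with two Lebesgue marginals. The Legendre transform $\varphi_\infty^*$ is differentiable almost everywhere, so $|\partial\varphi_\infty(E)|=|E|$ for Borel sets $E$. By (B2) and \eqref{eq:growth}, $\nabla\varphi_\infty(x)=x+a$ with $|a|\le1/A$.

Now let $(x,y)$ belong to the rescaled set $\overline\Gamma$, with $|x|\le4$ and $w=y-x-a\ne0$. Fix $t>0$ and put $z=x+tw/|w|$. There is a matched pair within $o(1)$ of $(z,z+a)$, uniformly in $(x,y)$. Monotonicity with respect to this pair gives $|w|\le2t$ eventually. Since $t$ is arbitrary, this is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}
We choose $A$ below and take $\delta$ from Lemma~\ref{lem:const}. Constants without subscripts do not depend on $A$ or $\delta$.

By compactness and the stability of optimal plans, $\|\nabla\psi\|_\infty\le\delta/A$ whenever $\tau$ is small and $\mu,\mu'$ are close enough to $p$ in the weak topology. Hence $\sup R\le\delta$ with probability at least $1-e^{-c_\delta n}$. Off this event we redefine $R$ to be a large constant. This is allowed because periodicity bounds $|y-x|$ on $\overline\Gamma$. On the event, Lemma~\ref{lem:const} gives the pointwise claim, and it remains to estimate $\|\nabla\psi\|_r$.

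Take a Whitney cover of $\bbT^d$ by balls $B_\nu=B(x_\nu,r_\nu)$, with $r_\nu=R(x_\nu)$, such that the balls $4B_\nu$ have bounded overlap. Take a partition of unity $(\phi_\nu)$ subordinate to $(2B_\nu)$, with $|\nabla^j\phi_\nu|\le Cr_\nu^{-j}$. Let $a_\nu$ be the vector from Lemma~\ref{lem:const}. On $2B_\nu$, and for $X_i\in2B_\nu$,
\begin{equation}\label{eq:nearconst}
|\nabla\psi-a_\nu|+|\Delta_i-a_\nu|\le CA^{-2}r_\nu,\qquad|a_\nu|\le r_\nu/A .
\end{equation}
By \eqref{eq:good}, $(\mu+\mu')(2B_\nu)\le C|B_\nu|$. Also, for $F$ supported in $2B_\nu$,
\begin{equation}\label{eq:quad}
\Big|\int F\,d(\mu-p)\Big|\le C\delta|B_\nu|\big(\|F\|_\infty+r_\nu\|\nabla F\|_\infty\big).
\end{equation}

Let $\zeta$ be smooth and periodic with $\|\nabla\zeta\|_{r'}\le1$, where $1/r+1/r'=1$, and put $g=\mathsf M|\nabla\zeta|$. Set $\zeta_\nu=\fint_{2B_\nu}\zeta$ and $\widetilde\zeta=\sum_\nu\phi_\nu\zeta_\nu$. The Poincar\'e inequality on balls gives
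\begin{equation}\label{eq:zt}
|\nabla\widetilde\zeta(z)|+R(x)|\nabla^2\widetilde\zeta(z)|\le Cg(x)\qquad\text{for }|z-x|\le5R(x).
\end{equation}
We claim that consecutive terms in the list
\[
\int p\nabla\psi\cdot\nabla\zeta,\qquad\int p\nabla\psi\cdot\nabla\widetilde\zeta,\qquad\frac1n\sum_i\Delta_i\cdot\nabla\widetilde\zeta(X_i),\qquad\int\widetilde\zeta\,d(\mu'-\mu)
\]
differ by at most $CA^{-2}\int Rg$. The first difference equals
\[
\sum_\nu\int\big(p\nabla\psi-p(x_\nu)a_\nu\big)\cdot\nabla\big(\phi_\nu(\zeta-\zeta_\nu)\big),
\]
and is bounded using \eqref{eq:nearconst} and the Poincar\'e inequality. For the second, insert the partition of unity, replace $\nabla\psi$ and $\Delta_i$ by $a_\nu$, and apply \eqref{eq:quad} to $\phi_\nu a_\nu\cdot\nabla\widetilde\zeta$. The third is the remainder in the Taylor expansion of $\widetilde\zeta(X_i+\Delta_i)$. It is bounded using \eqref{eq:zt} and $|\Delta_i|\le Cr_\nu/A$.

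In the last term of the list, replacing $\widetilde\zeta$ by $\widetilde\zeta\star\kappa_\eps$ costs at most $C\eps\int g$, and leaves $-\int\nabla\widetilde\zeta\cdot H_\eps$. By (B4) and duality, $\|\nabla\psi\|_r$ is at most $C$ times the supremum of the first term over $\zeta$. Since $\|g\|_{r'}\le C$, the bound \eqref{eq:Rbounds} yields
\[
\|\nabla\psi\|_r\le C\big(A^{-2}\|R\|_r+\|H_\eps\|_r+\eps\big)\le\frac CA\|\nabla\psi\|_r+C\big(\|R_2\|_r+\|H_\eps\|_r+\eps\big),
\]
where all norms are spatial. Choose $A\ge2C$. Then \eqref{eq:H} and \eqref{eq:Rbounds} give $\bbE\int R^r\le C_r\eps^r$. Finally,
\[
\frac1n\sum_i|\Delta_i|^r\le C\int R^r\,d\mu\le C\int R^r .\qed
\]

\section{The Local Limit of the Matching}\label{sec:local}

Let $\ell(x)=(np(x))^{-1/d}$ be the local spacing. Define $V_i=(\eta_i,D_i,\eta_i')$ as follows. Put $D_i=\Delta_i/\ell(X_i)$. Let $\eta_i$ be the lifted sample $(X_j)$ with the point $X_i$ removed, centered at $X_i$ and divided by $\ell(X_i)$. Define $\eta_i'$ in the same way from $(X_j')$ and $X_i'$. An \emph{observable} is a continuous function $F(\eta,D,\eta')$ bounded by a polynomial in $|D|$. In this section we prove Theorem~\ref{thm:unique} and the following result.

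\begin{proposition}\label{prop:local}
Let $F,F_1,\dots,F_m$ be observables, and let $1\le r<\infty$. Then
\begin{enumerate}
\item[(i)] $\big\|\bbE[F(V_1)\mid X_1,\dots,X_n]\big\|_r\to\big\|\bbE^0[F(V)\mid\eta]\big\|_r$;
\item[(ii)] $\bbE\big[\prod_{a\le m}F_a(V_a)\mid X_1,\dots,X_m\big]\to\prod_{a\le m}\bbE^0F_a(V)$ in $L^r$.
\end{enumerate}
\end{proposition}

Part (i) says that the distant points of the first sample carry no additional information about the fate of $X_1$.

\subsection{Local Limits Are Optimal}
Let $\xi$ be independent of the samples, with density $p\ell^2/c_n$, where $c_n=\int p\ell^2\asymp\eps^2$. Apply $x\mapsto(x-\xi)/\ell(\xi)$ to the lifted pairs $(X_i,X_i')$ to obtain a process $\Gamma_n$, and put
\[
\psi_n(z)=\ell(\xi)^{-2}\big(\psi(\xi+\ell(\xi)z)-\psi(\xi)\big).
\]
By Proposition~\ref{prop:moments}, the displacements in $\Gamma_n$ and the local suprema of $|\nabla\psi_n|$ have bounded moments of every order. Thus $(\Gamma_n,\psi_n,p(\xi))$ is tight. Let $(\Gamma,\psi_\infty,p_\infty)$ be a subsequential limit in law.

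For fixed $z$, the map $\xi\mapsto\xi+\ell(\xi)z$ changes the density of $\xi$ and the value of $\ell(\xi)$ by factors $1+O(\eps)$. Hence $(\Gamma,\nabla\psi_\infty,p_\infty)$ is stationary. The projections of $\Gamma_n$ converge to independent Poisson processes. The moment bounds prevent the partner of a point on either side from escaping to infinity, so $\Gamma\in\cM$. Since $\nabla T\to I$ uniformly, $\Gamma$ lies in the subdifferential of the convex function $\varphi_\infty=|\cdot|^2/2+\psi_\infty$. Finally, summing over the points in a unit cube shows that, for every observable $F$,
\begin{equation}\label{eq:campbell}
c_n^{-1}\,\bbE\big[\ell(X_1)^2F(V_1)\big]\longrightarrow\bbE^0_\Gamma F(V).
\end{equation}
The same argument applies when $F$ also involves bounded marks or increments of the potential.

\begin{lemma}\label{lem:opt}
Every such limit $\Gamma$ is optimal.
\end{lemma}
\begin{proof}
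Let $\Gamma^*\in\cM$. We must show that $e(\Gamma)\le e(\Gamma^*)$. After mixing the laws of $\Gamma^*$ and $-\Gamma^*$, we may assume that $\bbE^0_{\Gamma^*}D=0$. Realize $\Gamma^*$ on the same Poisson pair $(\omega,\omega')$ as $\Gamma$, conditionally independently of $(\Gamma,\psi_\infty,p_\infty)$.

Let $\psi^L$ be the mollification of $\psi_\infty$ at scale $Lp_\infty^{1/d}$. It is the local limit of $\psi\star\kappa_{L\eps}$. Put $\psi'=\varphi_\infty^*-|\cdot|^2/2$. Young's inequality reads
\[
\tfrac12|x-y|^2+(\psi_\infty-\psi^L)(x)+(\psi'+\psi^L)(y)\ \ge\ \psi^L(y)-\psi^L(x),
\]
with equality on $\Gamma$. The second and third terms on the left do not depend on the additive constant in $\psi_\infty$. They define stationary integrable marks on $\omega$ and $\omega'$. By the mass transport principle, their Palm means are the same for both matchings. Hence
\begin{equation}\label{eq:dual}
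\tfrac12e(\Gamma^*)-\tfrac12e(\Gamma)\ \ge\ \bbE^0_{\Gamma^*}[\psi^L(y)-\psi^L(x)]-\bbE^0_\Gamma[\psi^L(y)-\psi^L(x)].
\end{equation}

The last expectation is the limit of
\[
c_n^{-1}\bbE\int\psi\star\kappa_{L\eps}\,d(\mu'-\mu)=-c_n^{-1}\bbE\int\nabla\psi\cdot H_{L\eps}.
\]
It is $O(L^{1-d/2})$ by \eqref{eq:H} and Proposition~\ref{prop:moments}. By the mean ergodic theorem, as $L\to\infty$ the field $\nabla\psi^L$ converges locally uniformly in probability to a translation invariant random vector $a$. Its local suprema have moments bounded uniformly in $L$. The first expectation in \eqref{eq:dual} therefore tends to $\bbE^0_{\Gamma^*}[a\cdot D]$.

By conditional independence, we may replace $D$ here by its conditional mean given $(\omega,\omega')$. The Poisson pair is ergodic, so the spatial averages of this conditional mean tend to $\bbE^0_{\Gamma^*}D=0$. Since $a$ is invariant, $\bbE^0_{\Gamma^*}[a\cdot D]=0$. Letting $L\to\infty$ in \eqref{eq:dual} proves the claim.
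\end{proof}

\subsection{Uniqueness: Proof of Theorem~\ref{thm:unique}}
Existence follows from Lemma~\ref{lem:opt}. Uniqueness is the case of constant marks in the next lemma.

\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be optimal, with projections $\omega,\omega'$. Suppose that the points of $\omega$ carry marks $\mathsf m$ in a compact metric space, that $(\Gamma,\mathsf m)$ is stationary, and that $\omega'$ is independent of $(\omega,\mathsf m)$. Then the law of $(\Gamma,\mathsf m)$ is determined by that of $(\omega,\mathsf m)$. In particular, $\Gamma$ and $\mathsf m$ are conditionally independent given $\omega$.
\end{lemma}
\begin{proof}
Let $\Gamma$ and $\widetilde\Gamma$ both satisfy the hypotheses with the same $(\omega,\mathsf m)$, and let $\cG=\sigma(\omega,\mathsf m)$. Put $Q=[0,L]^d$ and $Q^+=[-\sqrt L,L+\sqrt L]^d$. Let $x_1,\dots,x_N$ be the points of $\omega\cap Q$. Let $\mathbf y,\widetilde{\mathbf y}\in\bbR^{dN}$ be their lists of partners in the two matchings.

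\smallskip\noindent\textbf{Step 1: A density bound.}
Let $E$ be the event that every pair of $\Gamma$ with an endpoint in $Q$ has length at most $\sqrt L$, and that at most $L^{d-1/4}$ points of $\omega'$ lie within distance $\sqrt L$ of $\partial Q$. Since $D$ has all moments, $\bbP(E)\to1$ as $L\to\infty$. On $E$, the list $\mathbf y$ lies in $(Q^+)^N$ and contains all but at most $L^{d-1/4}$ points of $\omega'\cap Q$. Given $\cG$, the process $\omega'$ is Poisson. By (B5), for every Borel set $B\subset\bbR^{dN}$,
\[
\bbP(\mathbf y\in B,\ E\mid\cG)\le|B|\;\bbP\big(\mathrm{Poisson}(L^d)\le L^{d-1/4}\big)=|B|\,e^{-L^d+o(L^d)} .
\]

Define $\widetilde E$ similarly. Condition on the event in $\cG$ that $\bbP(E\mid\cG)$ and $\bbP(\widetilde E\mid\cG)$ are at least $1/2$; its probability tends to one. Given $\cG$, couple the law of $\mathbf y$ conditioned on $E$ with that of $\widetilde{\mathbf y}$ conditioned on $\widetilde E$, optimally for the quadratic cost. This conditioning changes the laws of $(\omega,\mathsf m,\mathbf y)$ and $(\omega,\mathsf m,\widetilde{\mathbf y})$ by densities which are bounded by $3$ and tend to one in probability. By (B3), the midpoint $\mathbf z=(\mathbf y+\widetilde{\mathbf y})/2$ has conditional density at most $e^{-L^d+o(L^d)}$.

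\smallskip\noindent\textbf{Step 2: The midpoints are locally Poisson.}
By cyclical monotonicity, both lists, and hence $\mathbf z$, belong to the convex set
\[
\mathcal K=\Big\{\mathbf z\in(Q^+)^N:\ \sum_ix_i\cdot z_i\ge\sum_ix_i\cdot z_{\pi(i)}\text{ for all permutations }\pi\Big\}.
\]
The $N!$ sets obtained by permuting the coordinates of $\mathcal K$ overlap in null sets. For any measurable family $\mathcal B$ of finite subsets of $Q^+$, it follows that
\begin{align*}
\bbP\big(\{z_1,\dots,z_N\}\in\mathcal B\mid\cG\big)&\le\frac{e^{-L^d+o(L^d)}}{N!}\,\big|\{\mathbf z\in(Q^+)^N:\{z_1,\dots,z_N\}\in\mathcal B\}\big|\\
&\le e^{|Q^+|-L^d+o(L^d)}\,\bbP(\omega'\cap Q^+\in\mathcal B).
\end{align*}
So the law of $(\omega\cap Q,\{z_i\})$ is at most $e^{o(L^d)}$ times that of two independent Poisson processes. For two such processes, the spatial average over $Q$ of a bounded local function deviates from its mean by a fixed amount with probability at most $e^{-cL^d}$. This is the bounded differences inequality, applied to unit cubes. Consequently $(\omega,\{z_i\})$, seen from a uniform point of $Q$, converges in law to an independent Poisson pair.

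\smallskip\noindent\textbf{Step 3: Strict convexity.}
View the process $\{(x_i,\mathsf m_i,y_i,\widetilde y_i)\}$ from a uniform point of $Q$, and take a subsequential limit as $L\to\infty$. Moments of the displacements remain bounded, so no endpoint or midpoint is lost. The limit is a stationary coupling of $(\Gamma,\mathsf m)$ and $(\widetilde\Gamma,\mathsf m)$. By Step 2, the pairs $(x,(y+\widetilde y)/2)$ form an element of $\cM$. The parallelogram law gives
\[
e_d\le\tfrac12e(\Gamma)+\tfrac12e(\widetilde\Gamma)-\tfrac14\bbE^0|y-\widetilde y|^2=e_d-\tfrac14\bbE^0|y-\widetilde y|^2 .
\]
Hence $y=\widetilde y$, and the two laws agree. For the last assertion, draw $\widetilde\Gamma$ from the conditional law of $\Gamma$ given $\omega$, independently of $\mathsf m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
By Proposition~\ref{prop:moments} and truncation, we may assume that the observables are bounded. Write $\overline F(\eta)=\bbE^0[F(V)\mid\eta]$. We first show that, for any weights $g_i\in[-1,1]$ which are functions of $X_1,\dots,X_n$,
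\begin{equation}\label{eq:key}
\limsup_n\ \bbE\Big|\frac1n\sum_ig_iF(V_i)\Big|\le C\,\bbE^0|\overline F(\eta)| .
\end{equation}

Let $\Theta$ be the sign of the sum. Give $X_i$ the bounded mark $\mathsf g_i=g_ic_n/\ell(X_i)^2$, and take a subsequential local limit jointly with $\Theta$. In the limit, $\omega'$ is independent of $(\omega,\mathsf g)$, and $\Theta$ is translation invariant. Let $F'(\omega,\mathsf g)$ and $F''(\omega')$ be bounded local functions with $\bbE F''=0$. Spatial averages of $F'F''$ tend to zero in $L^2$, by independence and the finite range of dependence of $F''$. Thus $F'F''$ is orthogonal to every function of $\Theta$, and $\omega'$ is independent of $(\omega,\mathsf g,\Theta)$.

Lemma~\ref{lem:rigid} now applies with the marks $(\mathsf g,\Theta)$. By \eqref{eq:campbell}, the expectation in \eqref{eq:key} tends along the subsequence to
\[
\bbE^0[\Theta\,\mathsf g\,F(V)]=\bbE^0[\Theta\,\mathsf g\,\overline F(\eta)],
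\]
where $\mathsf g$ is the mark of the point at the origin. This proves \eqref{eq:key}.

Choose a continuous local function $F_0(\eta)$, bounded by $\|F\|_\infty$, with $\bbE^0|\overline F-F_0|\le\gamma$. Apply \eqref{eq:key} to $F-F_0$, taking $g_i$ to be the sign of $\bbE[F(V_i)\mid X_1,\dots,X_n]-F_0(\eta_i)$. This gives
\[
\limsup_n\big\|\bbE[F(V_1)\mid X_1,\dots,X_n]-F_0(\eta_1)\big\|_1\le C\gamma .
\]
Since $\eta_1$ converges in law to a Poisson process and $\gamma$ is arbitrary, (i) follows.

For (ii), take $F=F_1$ and $g_i=g(X_i,X_2,\dots,X_m)$, where $|g|\le1$ is deterministic and may depend on $n$. Given the positions of finitely many sample points, the configurations $\eta_i$ around them are asymptotically independent Poisson processes. A second moment computation therefore gives $n^{-1}\sum_ig_i(F_0(\eta_i)-\bbE^0F_0)\to0$ in $L^2$. Together with \eqref{eq:key}, this shows that $n^{-1}\sum_ig_i(F_1(V_i)-\bbE^0F_1)\to0$ in $L^1$. By exchangeability,
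\[
\bbE\Big[g(X_1,\dots,X_m)\big(F_1(V_1)-\bbE^0F_1\big)\prod_{a=2}^mF_a(V_a)\Big]\longrightarrow0 .
\]
Repeating this for each factor proves (ii) in $L^1$, and hence in $L^r$.\qed

\section{A Poincar\'e Inequality for Tagged Points}\label{sec:poincare}

Fix $m$. A \emph{state} is a set of $n$ points together with an ordered $m$-tuple of distinct tagged points. Let $Z$ be the set $\{X_i\}$ with tags $\bX=(X_1,\dots,X_m)$. Let $Z'$ be the set $\{X_i'\}$ with tags $\bX'=(X_1',\dots,X_m')$. These two states have the same law.

\begin{proposition}\label{prop:poincare}
There is $\alpha\in(1,2)$ with the following property. Let $u,u'$ be measurable functions of a state, with $|u|\le1$, and put $\cE=\|u(Z)-u'(Z')\|_2$. Then there is a smooth function $U$ on $\bbT^{dm}$, with $|U|\le1$, such that
\[
\|u(Z)-U(\bX)\|_\alpha\le C(\cE+\eps),\qquad\eps^j\|\nabla^jU\|_\alpha\le C_j\cE\quad(j\ge1).
\]
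\end{proposition}

\subsection{Moving One Point}
Fix $n-1$ distinct points $\omega^-$ of the first sample, and let the remaining point have position $z$. Let $\pi_z$ be the optimal assignment of labels to the random second sample. For each $z\notin\omega^-$, it is almost surely unique.

\begin{lemma}\label{lem:wall}
There is a function $\lambda(z,\omega^-)\ge0$ such that, for every segment $[z,z']$ avoiding $\omega^-$,
\[
\bbP(\pi_z\ne\pi_{z'})\le\int_{[z,z']}\lambda(\cdot,\omega^-),\qquad\text{and}\qquad\big\|\eps\lambda(X_1,\{X_2,\dots,X_n\})\big\|_{11/4}\le C .
\]
\end{lemma}
\begin{proof}
Fix also $n-1$ points of the second sample. Let $R^-$ be the function given by Proposition~\ref{prop:moments}, with a large exponent, for the optimal matching of the two reduced samples. Let $\cA_z$ be the set of $y\in\bbR^d$ such that adding the lifted pair $(z,y)$ to this matching gives an optimal matching of the enlarged samples. By exchangeability of the second sample,
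\begin{equation}\label{eq:exch}
\bbP(\pi_z\ne\pi_{z'})\le Cn\,\bbE|\cA_z\setminus\cA_{z'}| .
\end{equation}

The condition $y\in\cA_z$ is a locally finite family of inequalities $g(z,y)\ge0$, one for each competing matching and choice of lifts. Suppose that a competitor joins $z$ to a point $y^*$ of the second reduced sample, and $y$ to a point $x^*$ of $\omega^-$. Then
\[
g(z,y)=\tfrac12|z-y^*|^2+\tfrac12|x^*-y|^2-\tfrac12|z-y|^2+\text{constant}.
\]
This function is affine in each variable, with $\nabla_zg=y-y^*$ and $\nabla_yg=z-x^*$. The other nonconstant constraints come from joining $z$ to $y^*=y+k$, with $k\in\mathbb Z^d\setminus\{0\}$. They have $\nabla_zg=y-y^*$ and $\nabla_yg=k$. Thus $\cA_z$ is convex, and $|\nabla_yg|\ge c\dist(z,\omega^-)$ in all cases. By monotonicity, $\cA_z$ lies in the ball of radius $R^-(z)$ about $T(z)$.

Let $y\in\cA_z\setminus\cA_{z'}$, and let $z''$ be the last point of $[z,z']$ with $y\in\cA_{z''}$. Some nonconstant constraint $g$ vanishes at $(z'',y)$. Its competitor is then optimal too. By (B1), both $(z'',y)$ and $(z'',y^*)$ are monotonically related to the reduced matching, so $|y-y^*|\le2R^-(z'')$. Hence $g(z,y)\le2R^-(z'')|z-z'|$, and
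\[
\dist(y,\partial\cA_z)\le C\,\frac{(R^-(z)+|z-z'|)\,|z-z'|}{\dist(z,\omega^-)} .
\]
The points of a convex subset of a ball of radius $R$ which lie within distance $t$ of its boundary have volume at most $CtR^{d-1}$. Insert this in \eqref{eq:exch}, and sum over finer and finer subdivisions of the segment. We obtain the first claim with
\[
\lambda(z,\omega^-)=\frac{Cn\,\bbE[R^-(z)^d\mid\omega^-]}{\dist(z,\omega^-)} .
\]
At a random configuration, the numerator has bounded moments of as high an order as we wish. The ratio $\eps/\dist(X_1,\{X_2,\dots,X_n\})$ has bounded moments of every order less than $d$. Since $d\ge3$, H\"older's inequality gives the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poincare}}
Let $e(Z)=\bbE[|u(Z)-u'(Z')|\mid Z]$, so that $\|e\|_2\le\cE$. Define $\alpha_0>1$ by $1/\alpha_0=4/7+2/5$, and fix $1<\alpha<\alpha_1<\alpha_0$.

\smallskip\noindent\textbf{Step 1: Regularity in the position of one point.}
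Regard $u$ and $e$ as functions of the position $z$ of one point, which may or may not be tagged. On the event $\pi_z=\pi_{z'}$, the two positions give the same state $Z'$. If $\int_{[z,z']}\lambda\le1/2$, Lemma~\ref{lem:wall} therefore gives $|u(z)-u(z')|\le2e(z)+2e(z')$. On a longer segment, place division points at spacing $1/2$ in the length element $\lambda\,|dz|$, and average over their offset. This yields
\begin{equation}\label{eq:chain}
|u(z)-u(z')|\le2e(z)+2e(z')+8\int_{[z,z']}e\lambda .
\end{equation}

Translating one point changes the density of the sample by a bounded factor. By \eqref{eq:chain} and H\"older's inequality, translating a tag by a fixed vector of length at most $\eps$ changes $u$ by at most $C\cE$ in $L^\alpha$. The same is then true of $U_0(\mathbf x)=\bbE[u(Z)\mid\bX=\mathbf x]$. Its mollification $U=U_0\star\kappa_\eps$ on $\bbT^{dm}$ satisfies
\[
\|U-U_0\|_\alpha+\eps^j\|\nabla^jU\|_\alpha\le C_j\cE\qquad(j\ge1).
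\]
It remains to compare $u(Z)$ with $U_0(\bX)$.

\smallskip\noindent\textbf{Step 2: Passing a tag to a neighbor.}
Let $1\le L\le C/\eps$. Let $S^a_L(Z)$ be the largest change in $u$ when tag $a$ is passed to an untagged point within distance $L\eps$. We claim that
\begin{equation}\label{eq:swap}
\|S_L^a\|_{\alpha_0}\le CL^C\cE .
\end{equation}
Bound the maximum of the $\alpha_0$-th powers by their sum. By exchangeability, it suffices to estimate the effect of exchanging $X_a$ and $X_n$ in $L^{\alpha_0}(\nu_L)$, where
\[
d\nu_L=n\,\mathbf 1\{|X_a-X_n|\le L\eps\}\,d\bbP .
\]
With $w$ uniform in $B(0,L\eps)$, perform the exchange in three moves:
\[
(X_a,X_n)\to(X_a+w,X_n)\to(X_a+w,X_a)\to(X_n,X_a).
\]
Each move translates one point by at most $2L\eps$. In each move, the starting configuration and the translation vector are related to $(X_a,X_n,w)$ by a linear change of variables with unit Jacobian. By \eqref{eq:chain}, each move therefore contributes at most
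\[
C\,\|e\,(1+L\eps\lambda)\|_{L^{\alpha_0}(\nu_{4L})},
\]
where $\lambda$ is evaluated at the point being moved.

The function $e$ is symmetric in the untagged points, and $\lambda$ is symmetric in the unmoved points. For either function, integration against $\nu_{4L}$ is thus bounded by an expectation weighted by a number of neighbors within distance $4L\eps$. This number has $L^r$ norm at most $C_rL^d$ for every $r$. By H\"older's inequality,
\[
\|e\|_{L^{7/4}(\nu_{4L})}\le CL^d\cE,\qquad\|1+\eps\lambda\|_{L^{5/2}(\nu_{4L})}\le CL^d .
\]
This proves \eqref{eq:swap}.

Now let $S_L(Z)$ be the largest change in $u$ when every tag is passed to a point within distance $L\eps$. We set $u=0$ for tuples with repeated tags. The probability that two tags of $Z$ are within $2L\eps$ of each other is at most $CL^d/n$. Off this event the tags can be passed one at a time, so
\[
S_L(Z)\le\sum_a\max_{\widetilde Z}S_L^a(\widetilde Z),
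\]
where $\widetilde Z$ ranges over the states obtained by such a change of tags. This relation between states is symmetric, and the tags of $Z$ are uniform given its set of points. Hence
\[
\bbE\sum_{\widetilde Z}S_L^a(\widetilde Z)^{\alpha_1}=\bbE\big[\#\{\widetilde Z\}\,S^a_L(Z)^{\alpha_1}\big].
\]
By \eqref{eq:swap}, H\"older's inequality and $n^{-1/\alpha_1}\le\eps$,
\begin{equation}\label{eq:swapall}
\|S_L\|_{\alpha_1}\le CL^C(\cE+\eps).
\end{equation}

\smallskip\noindent\textbf{Step 3: Comparison with an independent sample.}
Match the second sample to a fresh sample $\omega''$ from $p$, and carry the tags along to a state $Z''$ with tags $X_a''$. The pair $(Z'',Z')$ has the law of $(Z,Z')$, so $\|u(Z)-u(Z'')\|_2\le2\cE$.

Let $\widehat Z$ be the set $\omega''$ tagged instead at its points nearest to $X_1,\dots,X_m$. Tag $a$ of $\widehat Z$ is within $2|X_a-X_a''|$ of $X_a''$. By Proposition~\ref{prop:moments}, this distance exceeds $L\eps$ with probability at most $C_rL^{-r}$. Decompose according to the dyadic size of the largest such distance. Applying \eqref{eq:swapall} and H\"older's inequality, with $r$ large, gives
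\[
\|u(Z'')-u(\widehat Z)\|_\alpha\le C(\cE+\eps).
\]
Since $\omega''$ is independent of $Z$, the variable $\bbE[u(\widehat Z)\mid Z]$ is a function of $\bX$ alone. By Jensen's inequality it is within $C(\cE+\eps)$ of $u(Z)$ in $L^\alpha$. Conditioning on $\bX$, we conclude that $\|u(Z)-U_0(\bX)\|_\alpha\le C(\cE+\eps)$.\qed

\section{Proofs of Main Results}\label{sec:proofs}

Write $P=p^{\otimes m}$ and $\Delta=\bX'-\bX$. Let $\Lambda(\mathbf x)$ be the block diagonal matrix with blocks $\ell(x_a)I_d$. Then $\Delta=\Lambda(\bX)\mathbf D$, with $\mathbf D=(D_1,\dots,D_m)$. Let $\alpha'$ be conjugate to the exponent $\alpha$ of Proposition~\ref{prop:poincare}. The generator for the $m$ tags will be
\[
\cL_kf=\frac{\sigma_d^2}{2\eps^2P}\dv(P\Lambda^2\nabla f)=\frac{\sigma_d^2}2\sum_{a=1}^m\frac1{p(x_a)}\dv_a\big(p(x_a)^{1-2/d}\nabla_af\big).
\]

\subsection{Two Preliminary Lemmas}
A \emph{cylinder function} of $\eta$ is a smooth function, bounded together with its derivatives, of finitely many sums $\sum_{x\in\eta}\phi(x)$ with $\phi\in\mathcal C_c^\infty(\bbR^d)$. Such functions are dense in $L^r$ of the Poisson law for $r<\infty$. The next lemma uses the resolvent construction of \cite{KV}.

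\begin{lemma}\label{lem:corr}
For each $\gamma>0$, there is an $\bbR^d$-valued cylinder function $\chi$ such that
\[
\big\|\bbE^0[J_\chi\mid\eta]\big\|_{\alpha'}\le\gamma,\qquad\big|\bbE^0[DJ_\chi^\top]-\sigma_d^2I_d\big|\le\gamma .
\]
\end{lemma}
\begin{proof}
Let $J$ be the element of least norm in the $L^2$ closure of $\{J_\chi\}$. Its coordinates are orthogonal to all differences $g(\eta')-g(\eta)$. It is unique, and so equivariant under the orthogonal group. Hence $\bbE^0[DJ^\top]=\bbE^0[JJ^\top]=\sigma_d^2I_d$.

Put $\mathsf Pg=\bbE^0[g(\eta')\mid\eta]$ and $b=\bbE^0[D\mid\eta]$. For $t>0$, let $\chi_t=(t+I-\mathsf P)^{-1}b$. Then $\bbE^0[J_{\chi_t}\mid\eta]=t\chi_t$, and $\|t\chi_t\|_r\le\|b\|_r$ for all $r$. By the swap symmetry, $\chi_t$ minimizes $\bbE^0|J_\chi|^2+2t\|\chi\|_2^2$. The minimum tends to $d\sigma_d^2$ as $t\to0$. Hence $J_{\chi_t}\to J$ and $t\chi_t\to0$ in $L^2$. By interpolation, $t\chi_t\to0$ in $L^{\alpha'}$. Fix a small $t$, and approximate $\chi_t$ in $L^{\alpha'}$ by a cylinder function.
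\end{proof}

The following consequence of Proposition~\ref{prop:local}(ii) allows test functions which oscillate at scale $\eps$. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:avg}
Let $G=G_n$ and $\phi=\phi_n$ be deterministic functions on $\bbT^{dm}$ such that $\eps^j\|\nabla^jG\|_\alpha\le C_j$ for all $j\ge0$, $\|\phi\|_\infty\le C$, and $\eps\|\nabla\phi\|_\infty\to0$. Let $F=\prod_{a\le m}F_a(V_a)$ be a product of observables. Then, uniformly in $t\in[0,1]$, we have $\bbE|G(\bX+t\Delta)F|\le C$ and
\[
\bbE\big[\phi(\bX)G(\bX+t\Delta)F\big]=\Big(\prod_a\bbE^0F_a\Big)\int\phi\,G\,P+o(1).
\]
\end{lemma}

\subsection{The One-Step Estimate}
Assume that $\theta_n$ is bounded, and put $s=\sqrt\tau$, so that $\eps\le Cs$. We consider functions $f$ on $\bbT^{dm}$, which may depend on $n$, such that
\begin{equation}\label{eq:f}
\eps^j\|\nabla^jf\|_\infty\le C_js^j\qquad(j\ge0).
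\end{equation}
Given a cylinder function $\chi$, write $\chi(Z)=(\chi(\eta_1),\dots,\chi(\eta_m))$ and $w=\Lambda\nabla f$. Define the corrected test function
\[
f^\chi(Z)=f(\bX)+w(\bX)\cdot\chi(Z).
\]
Note that $|w|\le Cs$ and $\eps|\nabla w|\le Cs^2$.

\begin{proposition}\label{prop:step}
Let $\gamma>0$, and let $\chi$ be given by Lemma~\ref{lem:corr}. For all large $n$, uniformly over $k$, over $f$ satisfying \eqref{eq:f}, and over $u,u'$ as in Proposition~\ref{prop:poincare},
\[
\Big|\bbE\Big[u(Z)\Big(f^\chi(Z')-f^\chi(Z)-\eps^2\cL_kf(\bX)\Big)\Big]\Big|\le C\gamma\,(s^2+\cE^2),
\]
where $C$ does not depend on $\gamma$ or $\chi$.
\end{proposition}
\begin{proof}
Let $U$ be given by Proposition~\ref{prop:poincare}. We write $\approx$ for equality up to $o(s^2+s\cE)$, with $\chi$ fixed. Put $\beta=e_d/d$, so that $\bbE^0D=0$ and $\bbE^0DD^\top=\beta I_d$.

\smallskip\noindent\textbf{Step 1: Replacing $u$ by $U$.}
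Taylor's formula gives
\[
f^\chi(Z')-f^\chi(Z)=w(\bX)\cdot\big(\mathbf D+\chi(Z')-\chi(Z)\big)+O_\chi\big(s^2(1+|\mathbf D|^2)\big).
\]
By Proposition~\ref{prop:local}(i) and Lemma~\ref{lem:corr}, the conditional mean of this expression given $Z$ has $L^{\alpha'}$ norm at most $C\gamma s$ for large $n$. Also $\eps^2|\cL_kf|\le Cs^2$. By Proposition~\ref{prop:poincare}, replacing $u(Z)$ by $U(\bX)$ costs at most $C\gamma s(s+\cE)$.

\smallskip\noindent\textbf{Step 2: The corrector.}
Let $c(Z)=w(\bX)\cdot\chi(Z)$. Since $Z$ and $Z'$ have the same law,
\[
\bbE\big[U(\bX)(c(Z')-c(Z))\big]=-\int_0^1\bbE\big[\big(\nabla U(\bX+t\Delta)\cdot\Delta\big)\,c(Z')\big]\,dt .
\]
Replace $w(\bX')$ by $w(\bX)$ in $c(Z')$, at a cost $O_\chi(s^2\cE)$, and apply Lemma~\ref{lem:avg}. Terms involving two different tags vanish in the limit because $\bbE^0D=0$. By the swap symmetry, $2\bbE^0[D\chi(\eta')^\top]=\bbE^0[DJ_\chi^\top]-\beta I_d$. Thus
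\begin{equation}\label{eq:s2}
\bbE\big[U(\bX)(c(Z')-c(Z))\big]\approx-\frac{\sigma_d^2-\beta}2\int P\,\nabla U\cdot\Lambda^2\nabla f+O(\gamma s\cE).
\end{equation}

\smallskip\noindent\textbf{Step 3: The mean displacement.}
We next compute $\bbE[F(\bX)\cdot\Delta]$ for $F=U\nabla f$. The local limit alone is not precise enough, and we use an exact identity. Half the optimal total cost is a Lipschitz function of $X_1,\dots,X_n$, whose gradient in $X_a$ is $X_a-Y_a$ almost everywhere. After integrating out the untagged points and the second sample, we find that
\[
\bbE\big[(Y_a-T(X_a))_{a\le m}\mid\bX\big]=\nabla\Psi(\bX)
\]
for a periodic Lipschitz function $\Psi$. Let $B$ be the symmetric block diagonal matrix with blocks $\nabla T(x_a)^{-1}$. Since $\nabla^2T=O(\tau)$,
\begin{equation}\label{eq:meandisp}
\bbE[\Delta\mid\bX]=B\nabla\Psi+O\big(\tau\,\bbE[|\Delta|^2\mid\bX]\big).
\end{equation}

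Let $\zeta$ solve $\dv(PB(\nabla\zeta-F))=0$, and put $G=\nabla\zeta-F$. By (B4), Proposition~\ref{prop:poincare} and \eqref{eq:f},
\[
\|G\|_\alpha\le Cs/\eps,\qquad\eps^{j}\|\nabla^{j}\zeta\|_\alpha\le C_j(s^2+s\cE)\quad(j\ge2).
\]
Equation \eqref{eq:meandisp} gives $\bbE[G(\bX)\cdot\Delta]=O(\tau\eps s)\approx0$. On the other hand, $\bbE\zeta(\bX')=\bbE\zeta(\bX)$. Taylor's formula and Lemma~\ref{lem:avg} therefore yield
\[
\bbE[F(\bX)\cdot\Delta]\approx-\int_0^1(1-t)\,\bbE\big[\Delta^\top\nabla^2\zeta(\bX+t\Delta)\Delta\big]\,dt\approx-\frac\beta2\int P\tr(\Lambda^2\nabla^2\zeta).
\]

We may replace $\nabla\zeta$ by $F$ in the last integral. Indeed, with $\Pi(\mathbf x)=(1-d/2)\sum_ap(x_a)^{-2/d}$, we have $\dv(P\Lambda^2)=\eps^2P\nabla\Pi$. Hence
\[
\int P\tr(\Lambda^2\nabla G)=-\eps^2\int P\,\nabla\Pi\cdot G=-\eps^2\int P\,\nabla\Pi\cdot(I-B)G=O(\tau\eps s).
\]
It follows that
\begin{equation}\label{eq:s3}
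\bbE[U(\bX)\nabla f(\bX)\cdot\Delta]\approx-\frac\beta2\int P\Big(\nabla U\cdot\Lambda^2\nabla f+U\tr(\Lambda^2\nabla^2f)\Big).
\end{equation}

\smallskip\noindent\textbf{Step 4: Conclusion.}
By \eqref{eq:f} and Proposition~\ref{prop:local}(ii),
\[
\bbE\Big[U(\bX)\big(f(\bX')-f(\bX)-\nabla f(\bX)\cdot\Delta\big)\Big]\approx\frac\beta2\int P\,U\tr(\Lambda^2\nabla^2f).
\]
Add this to \eqref{eq:s2} and \eqref{eq:s3}. The terms containing $\beta$ cancel, and the main term which remains is
\[
-\frac{\sigma_d^2}2\int P\,\nabla U\cdot\Lambda^2\nabla f=\eps^2\,\bbE[U(\bX)\cL_kf(\bX)].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}
Let $Z_k$ be the snapshot $\omega_k$ tagged at the positions $\bX_k$ of the first $m$ trajectories. Since the snapshots are independent, $(Z_k)$ is a Markov chain. Given all the snapshots as sets, the tags at time zero are uniform. Bijections preserve this property. So $(Z_k,T_k^{-1}Z_{k+1})$ has the law of the pair $(Z,Z')$ studied above.

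Fix $0\le t_0<t_1\le1$, and put $k_i=\lfloor Mt_i\rfloor$. Let $G$ be any function of $Z_0,\dots,Z_{k_0}$ with $|G|\le1$. Complex values are handled by separating real and imaginary parts. For $k\ge k_0$, set
\[
u_k(Z_k)=\bbE[G\mid Z_k],\qquad\cE_k=\|u_k(Z_k)-u_{k+1}(Z_{k+1})\|_2 .
\]
By the Markov property, $u_{k+1}(Z_{k+1})=\bbE[u_k(Z_k)\mid Z_{k+1}]$. Therefore
\begin{equation}\label{eq:energy}
\sum_{k\ge k_0}\cE_k^2=\sum_{k\ge k_0}\big(\|u_k\|_2^2-\|u_{k+1}\|_2^2\big)\le1 .
\end{equation}

\smallskip\noindent\textbf{Proof of (iii).}
By \eqref{eq:energy}, some $k\in[k_0,k_1)$ has $\cE_k\le C\sqrt\tau$. Proposition~\ref{prop:poincare} and the Poincar\'e inequality on $\bbT^{dm}$ give
\[
\|u_{k_1}-\bbE G\|_1\le\|u_k-\bbE G\|_1\le C(\theta_n^{-1/2}+\eps)\longrightarrow0 .
\]
Thus $\bX_{k_1}$, which has law $\rho_{k_1\tau}^{\otimes m}$, is asymptotically independent of the past up to time $t_0$. The claim follows by induction on the number of times.

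\smallskip\noindent\textbf{A martingale identity for bounded $\theta_n$.}
Let $\xi_k=(\Phi^M_{k\tau})^{-1}(\bX_k)$, where maps act on each tag separately. Let $f(t,\xi)$ be a function such that $f$, $\partial_tf$ and $\partial_t^2f$ satisfy \eqref{eq:f}, uniformly in $t$. By \eqref{eq:pop}, so does $f_k=f(k\tau,\cdot)\circ(\Phi^M_{k\tau})^{-1}$. Let $f_k^\chi$ be its correction with respect to $p=\rho_{k\tau}$. We claim that, in $L^1$,
\begin{equation}\label{eq:time}
f^\chi_{k+1}(Z_{k+1})-f_k^\chi(T_k^{-1}Z_{k+1})=\tau\,\partial_tf(k\tau,\xi_k)+O_\chi(\tau s).
\end{equation}
The uncorrected terms differ by $f((k+1)\tau,\xi_{k+1})-f(k\tau,\xi_{k+1})$, and $\bbE|\xi_{k+1}-\xi_k|\le C\eps$. This gives the main term. The two coefficients $w$ differ by $O(\tau s)$. Finally, pulling back by $T_k$ moves the rescaled points in a bounded window by $O(\tau)$. So it changes $\chi$ by $O_\chi(\tau)$ times the number of points in a fixed window. This proves \eqref{eq:time}.

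Multiply the increments of $f_k^\chi(Z_k)$ by $G$ and take expectations. By the Markov property, $G$ may be replaced by $u_k(Z_k)$ in step $k$. Apply Proposition~\ref{prop:step} and \eqref{eq:time}, and sum over $k$. By \eqref{eq:energy}, the errors sum to at most $C\gamma+O_\chi(s)$. The correctors at the two ends are $O_\chi(s)$. Letting $n\to\infty$ and then $\gamma\to0$, we obtain, uniformly in $G$,
\begin{equation}\label{eq:mart}
\bbE\big[G\big(f(t_1,\xi_{k_1})-f(t_0,\xi_{k_0})\big)\big]=\tau\sum_{k=k_0}^{k_1-1}\bbE\big[G\,(\partial_tf+\theta_n\cA_k^Mf)(k\tau,\xi_k)\big]+o(1).
\end{equation}
Here $\cA_k^M$ is the operator $\cL_k$ written in the coordinate $\xi$. Let $\cA_t$ be the corresponding operator defined with $\rho_t$ and $\Phi_t$. By \eqref{eq:pop}, the coefficients of $\cA_k^M$ and $\cA_{k\tau}$ differ by $O(\tau)$. The second-order part of $\cA_t$ is $\frac12\tr(a\nabla^2)$, where $a(t,\xi)$ is block diagonal with blocks
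\[
\sigma_d^2\,\rho_t(\Phi_t(x))^{-2/d}\,\nabla\Phi_t(x)^{-1}\nabla\Phi_t(x)^{-\top},
\]
and $x$ runs over the $m$ components of $\xi$.

\smallskip\noindent\textbf{Proof of (ii).}
Let $f$ be the smooth solution of $\partial_tf+\theta\cA_tf=0$ with an arbitrary smooth terminal value at $t_1$. It satisfies the required bounds, and the right-hand side of \eqref{eq:mart} tends to zero. By induction on the number of times, the finite-dimensional distributions of $\xi_{\lfloor Mt\rfloor}$ converge to those of the diffusion with generator $\theta\cA_t$ and initial law $\rho_0^{\otimes m}$. By It\^o's formula, the image of this diffusion under $\Phi_t$ consists of $m$ independent solutions of the stated equation.

\smallskip\noindent\textbf{Proof of (i).}
Let $\mathsf k_n\in2\pi\mathbb Z^{dm}$ satisfy $\sqrt{\theta_n}\,\mathsf k_n\to z\in\bbR^{dm}$. Then $\eps|\mathsf k_n|\le Cs$. Hence the function
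\[
f(t,\xi)=\exp\Big(i\,\mathsf k_n\cdot\xi-\frac12\int_t^{t_1}z^\top a(r,\xi)z\,dr\Big)
\]
satisfies the required bounds, and $\partial_tf+\theta_n\cA_k^Mf\to0$ uniformly at the grid times. Apply \eqref{eq:mart} with $Ge^{-i\mathsf k_n\cdot\xi_{k_0}}$ in place of $G$. This gives
\begin{equation}\label{eq:char}
\bbE\big[G\,e^{i\mathsf k_n\cdot(\xi_{k_1}-\xi_{k_0})}\big]-\bbE\Big[G\exp\Big(-\frac12\int_{t_0}^{t_1}z^\top a(r,\xi_{k_0})z\,dr\Big)\Big]\longrightarrow0 .
\end{equation}
Since the sequence $\mathsf k_n$ is arbitrary, this holds with $z=\sqrt{\theta_n}\,\mathsf k_n$, uniformly over bounded sets of such $z$.

Let $g$ be a function on $\bbR^{dm}$ whose Fourier transform is smooth and compactly supported. The periodization of $g(\cdot/\sqrt{\theta_n})$ differs from it by $o(1)$ on $[-\frac12,\frac12]^{dm}$. Expand the periodization in its Fourier series and use \eqref{eq:char}. The result is a Riemann sum, and we obtain
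\[
\bbE\Big[G\,g\Big(\frac{\xi_{k_1}-\xi_{k_0}}{\sqrt{\theta_n}}\Big)\Big]-\bbE\Big[G\int g\,dN\Big(0,\int_{t_0}^{t_1}a(r,\xi_{k_0})\,dr\Big)\Big]\longrightarrow0 .
\]
Such $g$ are dense in $\mathcal C_0(\bbR^{dm})$, and the Gaussian laws are uniformly tight. So the rescaled increments are tight, and the display holds for all bounded continuous $g$. In particular $\xi_{k_0}-\xi_0\to0$ in probability, and we may replace $\xi_{k_0}$ by $\xi_0$ in the covariance.

By induction, $\theta_n^{-1/2}(\xi_{\lfloor Mt\rfloor}-\xi_0)$ converges jointly with $\xi_0$. Given $\xi_0$, the limit is centered Gaussian with independent increments and covariance $\int_0^ta(r,\xi_0)\,dr$. A Taylor expansion of $\Phi_t^M$ at $\xi_0$, together with \eqref{eq:pop}, gives the stated limit. Finally, $\|\Phi_t^M-\Phi_t\|_\infty\le C\tau$, and $\tau=o(\sqrt{\theta_n})$ when $Mn^{-2/(3d)}\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor}}
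The trajectories are exchangeable. Theorem~\ref{thm:main} with $m=1$ and $m=2$ shows that the empirical average of a bounded continuous function has the correct limiting mean and vanishing variance. This proves the second assertion.

For the first, pass to a subsequence along which $\theta_n$ converges in $[0,\infty]$. If the limit is zero, the error tends to zero by part (i) and \eqref{eq:pop}. Otherwise the limiting position at time $t$ has a density conditionally on the initial position, and the error tends to a positive constant.\qed

\section{Discussion: Remaining Questions}\label{sec:discussion}

Our results have three limitations. The convergence in Theorem~\ref{thm:main} is for finite-dimensional distributions, and we have not proved tightness in the uniform norm. Theorem~\ref{thm:unique} gives uniqueness in law, and does not assert that the matching is a function of the two Poisson processes. Finally, we treat exact balanced matchings, whereas the implementation in \cite{Sch} includes entropic regularization and growth.

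The planar case is the most interesting one left open. When $d=2$, the bound \eqref{eq:H} acquires a logarithm, and there is no stationary, ergodic, cyclically monotone Poisson matching \cite{HMO}. The logarithm, however, comes from the linear part of the displacement, which is the part that telescopes. We therefore conjecture that the threshold in the plane is $M\asymp n$, with no logarithmic factor. A proof would need a local limit for the corrected displacement $J_\chi$ in the absence of one for $D$.

\appendix
\section{Proof of Lemma~\ref{lem:avg}}\label{app}

For $L\ge1$, let $G_L^*(\mathbf x)$ be the supremum of $|G|+\eps|\nabla G|$ over $B(\mathbf x,L\eps)$. Sobolev's embedding on balls of radius $\eps$, followed by a covering argument, gives $\|G_L^*\|_\alpha\le CL^{dm}$. Decompose according to the dyadic size of $|\mathbf D|$. H\"older's inequality and Proposition~\ref{prop:moments} show that $\bbE|G(\bX+t\Delta)F|\le C$, and that the event $|\mathbf D|>L$ contributes at most $C/L$. We may therefore assume that each $F_a$ is compactly supported in $D_a$.

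Let $\gamma>0$. Using a continuous partition of unity in each $D_a$, write $F$ as a finite sum of products of observables $F^\nu$. Each $F^\nu$ vanishes unless $|\mathbf D-\mathbf d_\nu|\le\gamma$, for a fixed vector $\mathbf d_\nu$, and $\sum_\nu|F^\nu|=|F|$. In the term $F^\nu$, replace $G(\bX+t\Delta)$ by $G(\bX+t\Lambda(\bX)\mathbf d_\nu)$. By the bound on $G_L^*$, the total cost is $O(\gamma)$.

The new factor is a function of $\bX$ which is bounded in $L^\alpha$. By Proposition~\ref{prop:local}(ii), we may replace $F^\nu$ by its limiting mean at a cost $o(1)$. Finally, the map $\mathbf x\mapsto\mathbf x+t\Lambda(\mathbf x)\mathbf d_\nu$ is a diffeomorphism of $\bbT^{dm}$ within $O(\eps)$ of the identity in $\mathcal C^1$. Since $\eps\|\nabla(\phi P)\|_\infty\to0$, a change of variables gives
\[
\int\phi(\mathbf x)\,G(\mathbf x+t\Lambda(\mathbf x)\mathbf d_\nu)\,P(\mathbf x)\,d\mathbf x=\int\phi\,G\,P+o(1).
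\]
Sum over $\nu$, and let $\gamma\to0$.\qed

\end{document}
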